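# Comparing Gaussian networks of finite and infinite total width

Claude

*Autonomous unpublished manuscript*

**Abstract.** Uniqueness of parameters is studied for Gaussian networks with an unlimited number of units, where both centers and widths vary. Kůrková and Kainen proved that finitely many distinct elliptic Gaussian units are linearly independent on every open set. Here it is proven that infinitely many units remain independent, even with respect to convergence in measure on any set of positive measure, provided that the sum of their smallest widths is finite. No restrictions are placed on centers or output weights. The condition is shown to be exact in every input dimension: any sequence with infinite sum is the sequence of smallest widths of a dictionary that is a universal approximator and remains so after finitely many units are deleted. Finally, level sets of input–output functions are estimated in terms of total width, and an identity theorem for limits of such functions is derived.

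*Keywords:* Gaussian radial networks; Functionally equivalent networks; Universal approximators; Müntz-type theorems; Heat equation

## 1. Introduction

Two basic questions about a computational model are whether it can approximate all functions of interest and whether an input–output function determines the network computing it. For Gaussian networks, both answers are positive. Universal approximation holds even with one fixed width (Mhaskar, 1995). Kůrková and Kainen (2014, Theorem 3.1) proved that elliptic Gaussian units are linearly independent on every nonempty open subset of $\mathbb R^d$, so functionally equivalent finite networks differ only in the order of their units. On the whole space, such results go back to Teicher (1963) and Yakowitz and Spragins (1968).

Later work made uniqueness quantitative for Gaussian mixtures (Moitra & Valiant, 2010; Nguyen, Le, Rinaldo, & Ho, 2026; Zhang & Zhang, 2026). These estimates deteriorate as the number of units grows. They do not decide whether a unit can be a limit of networks formed from other units of a given infinite dictionary, or whether two infinite networks can compute the same function.

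For infinite dictionaries, classical results apply when only one kind of parameter varies. If units of widths $\sigma_j\to0$ share a center $c$, the substitution $z=e^{-\|x-c\|^2}$ turns them into powers of $z$. The deciding series is then $\sum\sigma_j^2$, by Müntz's theorem and its refinements (Clarkson & Erdős, 1943), which Borwein and Erdélyi (1997) extended to sets of positive measure. Completeness of translates of one Gaussian was characterized by Zalik (1978). We know of no earlier criterion covering varying widths together with arbitrary centers.

In this paper, we show that for arbitrary centers the deciding series is $\sum\sigma_j$, which we call the *total width*. When it converges, each output weight depends continuously on the input–output function, whatever the number of units. This extends the theorem of Kůrková and Kainen from finite to infinite families, from open sets to sets of positive measure, and from equality to convergence in measure. When the series diverges, the conclusion fails for suitably chosen units.

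The condition resembles the Blaschke condition for zeros of bounded analytic functions. However, the relevant functions here solve the heat equation, and they cannot be multiplied to combine their zeros. Instead, we use the theorem of Hobby and Rice (1965) together with the classical fact, due to Sturm, that heat flow loses sign changes at multiple zeros (see Angenent, 1988; Karlin, 1968). Counting zeros under heat flow was applied to Gaussian mixtures by Kalai, Moitra, and Valiant (2010). Test functions with double zeros are familiar from quadrature theory, and Darrow (2026) recently used them in lower bounds for exponential and Gaussian approximation. Our new step is to bound the mass which such a test function loses under heat flow by the total width.

Section 2 fixes notation. Section 3 proves independence for dictionaries of finite total width, and Section 4 shows that this condition cannot be weakened. Section 5 treats level sets and limits of input–output functions. Section 6 summarizes the results and states what remains open.

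## 2. Dictionaries, widths and sign changes

An *elliptic Gaussian unit* on $\mathbb R^d$ is a function

$$g(x)=\exp\Big(-\sum_{i=1}^d a_i^2(x_i-c_i)^2\Big),\qquad a\in(0,\infty)^d,\quad c\in\mathbb R^d.$$

Its *smallest width* is $\sigma(g):=\min_i 1/a_i$. The unit is *spherical* if all $a_i$ are equal, and then $\sigma(g)$ is its usual width. By a *dictionary* we mean a finite or countable set $G=\{g_j\}$ of distinct elliptic Gaussian units. Its *total width* is

$$W(G):=\sum_j\sigma(g_j).$$

The set of finite real linear combinations of its elements is denoted $\operatorname{span}G$.

We write $\lambda$ for Lebesgue measure. We say that $f_m\to F$ *in measure on* a measurable set $X$ if

$$\lambda\{x\in Y:|f_m(x)-F(x)|>\varepsilon\}\to0$$

for every bounded measurable $Y\subseteq X$ and every $\varepsilon>0$. Convergence almost everywhere on $X$ implies this, and so does convergence in $\mathcal L^p(X)$ for any $1\le p\le\infty$.

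For $t>0$, let $\varphi_t(x):=(\pi t)^{-1/2}e^{-x^2/t}$ on $\mathbb R$. Then

$$\varphi_s*\varphi_t=\varphi_{s+t},\qquad \int\varphi_t=1,\qquad \int x^2\varphi_t(x)\,dx=\frac t2,\qquad \|\varphi_t'\|_1=\frac{2}{\sqrt{\pi t}}.\tag{1}$$

The *heat extension* of $h\in\mathcal L^\infty(\mathbb R)$ is $H(x,t):=(h*\varphi_t)(x)$. It is real analytic in $x$, and it records the integrals of $h$ against all one-dimensional units:

$$\int h(x)\,e^{-(x-c)^2/\sigma^2}dx=\sqrt\pi\,\sigma\,H(c,\sigma^2).\tag{2}$$

A *multiple zero* of $H$ is a point where $H=\partial_xH=0$.

The *number of sign changes* $S(u)$ of a measurable function $u:\mathbb R\to\mathbb R$ is the least $m$ for which some polynomial $P(y)=\pm\prod_{i=1}^m(y-y_i)$ with real $y_i$ satisfies $Pu\ge0$ almost everywhere. If there is none, $S(u)=\infty$. For continuous $u\neq0$, it is the supremum of those $m$ for which $u$ takes nonzero values of alternating signs at $m+1$ increasing points. Hence a bound $S\le m$ passes from continuous functions to their continuous pointwise limits.

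For real analytic $u$, let $Z(u)$ be the number of its real zeros counted with multiplicities. When $Z(u)$ is finite, $S(u)$ is the number of zeros of odd multiplicity.

## 3. Functionally equivalent networks of finite total width

In this section, we prove that no unit of a dictionary of finite total width can be approximated by combinations of the others on a set of positive measure.

**Theorem 3.1.** *Let $d$ be a positive integer, $X\subseteq\mathbb R^d$ a measurable set with $\lambda(X)>0$, and $G=\{g_j\}$ a dictionary with $W(G)<\infty$. If finite sums $f_m=\sum_jw_{m,j}g_j$ converge to zero in measure on $X$, then*

$$\lim_{m\to\infty}w_{m,j}=0\qquad\text{for every }j.$$

Taking $G$ finite, $X$ open and the sequence $(f_m)$ constant gives Theorem 3.1 of Kůrková and Kainen (2014).

The proof has four steps. We first count the sign changes that a heat extension loses at its multiple zeros. Next we show that mass is lost only at the surviving sign changes, and at a controlled rate. This allows us to pass to a limit and obtain a function on the line orthogonal to all units but one. The general case follows by restriction to a suitable line.

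The first lemma is classical (see Karlin, 1968). We include its short proof.

**Lemma 3.1.** *Let $h\in\mathcal L^\infty(\mathbb R)$ be nonzero with $S(h)<\infty$, and let $H$ be its heat extension. Then*

(i) *$Z(H(\cdot,t))\le S(h)$ for all $t>0$, and $S(H(\cdot,t))$ is nonincreasing in $t$;*

(ii) *if $H$ has $n$ distinct multiple zeros in $\mathbb R\times(0,T]$, then $S(H(\cdot,T))\le S(h)-2n$.*

**Proof.** (i) We have $H(x,t)=\varphi_t(x)\Phi(2x/t)$, where

$$\Phi(z):=\int e^{zy}e^{-y^2/t}h(y)\,dy.$$

Take $P(y)=\pm\prod_{i=1}^m(y-y_i)$ with $m=S(h)$ and $Ph\ge0$. For all real $z$,

$$P(d/dz)\Phi(z)=\int e^{zy}e^{-y^2/t}P(y)h(y)\,dy>0.$$

Since $(d/dz-y_i)v=e^{y_iz}(e^{-y_iz}v)'$, Rolle's theorem shows that each factor of $P(d/dz)$ lowers the number of zeros, counted with multiplicities, by at most one. So $Z(\Phi)\le m$.

In particular, $H(\cdot,t)$ is bounded, nonzero, and has finitely many sign changes. Applying the same bound to it and using (1), we get

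$$S(H(\cdot,t'))\le Z(H(\cdot,t'))\le S(H(\cdot,t))\qquad\text{for }t'>t.$$

(ii) Let $0<t_1<\dots<t_k=T$ include the time coordinates of the $n$ points, and let $n_i\geq 0$ of these points lie at time $t_i$. A zero of multiplicity $\mu\ge2$ contributes $\mu$ to $Z$ and at most $\mu-2$ to $S$. With $H(\cdot,t_0):=h$, part (i) gives

$$S(H(\cdot,t_i))\le Z(H(\cdot,t_i))-2n_i\le S(H(\cdot,t_{i-1}))-2n_i.$$

Summing over $i$ proves (ii). □

**Lemma 3.2.** *Let $h\in\mathcal L^1(\mathbb R)$ be nonzero with $|h|\le1$ and $S(h)\le2n+r$, where $n,r\ge0$ are integers. Suppose that its heat extension $H$ has multiple zeros at $n$ distinct points $(c_j,\sigma_j^2)$, where $\sigma_j>0$. Then for every $T>0$,*

$$S(H(\cdot,T))\le r+2\,\#\{j:\sigma_j^2>T\},\tag{3}$$

$$\|H(\cdot,T)\|_1\ge\|h\|_1-\frac{2}{\sqrt\pi}\Big(r\sqrt T+2\sum_{j=1}^n\min(\sigma_j,\sqrt T)\Big).\tag{4}$$

**Proof.** Inequality (3) follows from Lemma 3.1(ii).

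To prove (4), fix $t,\delta>0$ and put $u:=H(\cdot,t)$ and $s:=\operatorname{sgn}u$. The function $u$ has finitely many zeros. Let $z_1,\dots,z_m$, $m=S(u)$, be those of odd multiplicity. By (1), $|u'|\le K:=2/\sqrt{\pi t}$, and so $|u(y)|\le K|y-z_i|$ for all $y$ and $i$. As $|u*\varphi_\delta|\ge s\cdot(u*\varphi_\delta)$, we have

$$\|u\|_1-\|u*\varphi_\delta\|_1\le\iint\big(s(y)-s(x)\big)u(y)\,\varphi_\delta(x-y)\,dx\,dy.$$

Apart from a null set, the integrand vanishes unless some $z_i$ lies between $x$ and $y$. In that case it is at most $2K|y-z_i|\varphi_\delta(x-y)$.

For fixed $i$ and fixed $\xi=x-y$, the points $y$ in question fill an interval of length $|\xi|$ with endpoint $z_i$. The integral of $|y-z_i|$ over this interval is $\xi^2/2$. Hence

$$\|H(\cdot,t)\|_1-\|H(\cdot,t+\delta)\|_1\le mK\int\xi^2\varphi_\delta(\xi)\,d\xi=\frac{S(H(\cdot,t))}{\sqrt{\pi t}}\,\delta.$$

Add these inequalities along a partition of $[\varepsilon,T]$, where $0<\varepsilon<T$. The coefficient of $\delta$ is monotone in $t$, so the Riemann sums converge as the partition is refined. Moreover, $H(\cdot,\varepsilon)\to h$ in $\mathcal L^1$ as $\varepsilon\to0$. Therefore

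$$\|h\|_1-\|H(\cdot,T)\|_1\le\int_0^T\frac{S(H(\cdot,t))}{\sqrt{\pi t}}\,dt.$$

Inserting (3) at each time $t$ and integrating gives (4). □

Thus the two sign changes spent on a unit of width $\sigma$ are gone by time $\sigma^2$, and until then they cost at most $4\sigma/\sqrt\pi$ of mass. Functions to which Lemma 3.2 applies are supplied by the following theorem of Hobby and Rice (1965).

**Theorem 3.2.** *Let $I$ be a compact interval and $u_1,\dots,u_m\in\mathcal L^1(I)$ real functions. Then there is a piecewise constant function $s:I\to\{-1,1\}$ with at most $m$ jumps such that $\int_Is\,u_i=0$ for all $i$.*

**Theorem 3.3.** *Let $E\subset\mathbb R$ be bounded and measurable with $\lambda(E)>0$. Let $(c_j,\sigma_j)$, $j=0,1,2,\dots$, be a finite or infinite sequence of distinct pairs in $\mathbb R\times(0,\infty)$ with $\sum_j\sigma_j<\infty$. Then there is a measurable function $h$ with $|h|\le\mathbf 1_E$ such that*

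$$\int h(x)\,e^{-(x-c_j)^2/\sigma_j^2}dx$$

*is zero for every $j\ge1$ and nonzero for $j=0$.*

**Proof.** Adding further pairs if necessary, assume that the sequence is infinite. Put $p_j:=(c_j,\sigma_j^2)$.

For each $n$, apply Theorem 3.2, on an interval containing $E$, to the $2n+1$ functions

$$\mathbf 1_E\,\varphi_{\sigma_j^2}(c_j-\cdot)\quad(1\le j\le n),\qquad \mathbf 1_E\,\varphi_{\sigma_j^2}'(c_j-\cdot)\quad(0\le j\le n).$$

Multiplying the resulting sign function by $\mathbf 1_E$, we obtain $h_n$ with $|h_n|=\mathbf 1_E$ and $S(h_n)\le2n+1$. Its heat extension $H_n$ has multiple zeros at $p_1,\dots,p_n$, and $\partial_xH_n(p_0)=0$.

Since $\sum\sigma_j<\infty$, dominated convergence allows us to fix $T\in(0,\sigma_0^2)$ with

$$\frac{2}{\sqrt\pi}\Big(\sqrt T+2\sum_{j\ge1}\min(\sigma_j,\sqrt T)\Big)\le\frac{\lambda(E)}2.$$

The number $N:=\#\{j\ge1:\sigma_j^2>T\}$ is finite. By Lemma 3.2 with $r=1$, for all $n$,

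$$S(H_n(\cdot,T))\le2N+1,\qquad\|H_n(\cdot,T)\|_1\ge\lambda(E)/2.\tag{5}$$

A subsequence of $(h_n)$ converges weak-$*$ in $\mathcal L^\infty(\mathbb R)$ to some $h$ with $|h|\le\mathbf 1_E$. Let $H$ be its heat extension. Along this subsequence, $H_n\to H$ and $\partial_xH_n\to\partial_xH$ pointwise. So every $p_j$ with $j\ge1$ is a multiple zero of $H$, and $\partial_xH(p_0)=0$.

The functions $|H_n(\cdot,T)|$ are dominated by the integrable function $\mathbf 1_E*\varphi_T$. Hence both inequalities in (5) hold for $u:=H(\cdot,T)$. In particular, $u\ne0$.

Suppose that $H(p_0)=0$. Then $p_0$ is also a multiple zero of $H$. So the heat extension $(x,t)\mapsto H(x,T+t)$ of $u$ has at least $N+1$ distinct multiple zeros with $t>0$. Lemma 3.1(ii) gives $S(u)\ge2N+2$, contradicting $S(u)\le 2N+1$. Thus $H(p_0)\ne0$, and the statement follows from (2). □

**Proof of Theorem 3.1.** Suppose that $w_{m,k}\not\to0$ for some $k$. Passing to a subsequence, we may assume that $|w_{m,k}|\ge\varepsilon>0$ for all $m$, and that $f_m\to0$ almost everywhere on a bounded subset of $X$ of positive measure. By Egorov's theorem, $f_m\to0$ uniformly on a bounded Borel set $Y$ with $\lambda(Y)>0$.

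Write $g_j=e^{-Q_j}$, where $Q_j(x)=\sum_ia_{j,i}^2(x_i-c_{j,i})^2$. All units have maximum $1$, so distinct units are not proportional. Hence $Q_j-Q_k$ is nonconstant for $j\ne k$, and the vectors $v$ for which the affine function

$$\ell_j(x):=v\cdot\nabla(Q_j-Q_k)(x)$$

vanishes identically form a proper subspace of $\mathbb R^d$. Choose $v$ outside these countably many subspaces and with all coordinates nonzero. The zero sets of the functions $\ell_j$ are null, and we remove them from $Y$.

By Fubini's theorem, there is $x_0\in Y$ such that the bounded set $E:=\{t\in\mathbb R:x_0+tv\in Y\}$ has positive measure. On this line,

$$g_j(x_0+tv)=\kappa_j\,e^{-(t-t_j)^2/\rho_j^2}$$

for some $\kappa_j>0$ and $t_j\in\mathbb R$, where

$$\rho_j=\Big(\sum_ia_{j,i}^2v_i^2\Big)^{-1/2}\le\frac{\sigma(g_j)}{\min_i|v_i|}.$$

Thus $\sum\rho_j<\infty$. For $j\ne k$ we have $(t_j,\rho_j)\ne(t_k,\rho_k)$, because $\ell_j(x_0)\ne0$.

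Apply Theorem 3.3 with $(t_k,\rho_k)$ as the pair of index $0$ and the other pairs listed without repetitions. It gives $h$ with $|h|\le\mathbf 1_E$ and a constant $\kappa\ne0$ such that, for all $m$,

$$\kappa\,w_{m,k}=\int_Eh(t)f_m(x_0+tv)\,dt.$$

The right-hand side tends to zero, which contradicts $|w_{m,k}|\ge\varepsilon$. □

**Corollary 3.4.** *Let $X\subseteq\mathbb R^d$ be measurable with $\lambda(X)>0$.*

(i) *Let two finite or infinite networks $\sum w_jg_j$ and $\sum w_j'g_j'$ each have distinct units, nonzero output weights and finite total width. If both series converge to the same real value at almost every point of $X$, then the networks have the same units and output weights up to a permutation.*

(ii) *Let $W(G)<\infty$ and $1\le p\le\infty$. For every $k$ there is $C_k<\infty$ such that all $f=\sum w_jg_j\in\operatorname{span}G$ satisfy $|w_k|\le C_k\|f\|_{\mathcal L^p(X)}$.*

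**Proof.** For (i), apply Theorem 3.1 to the union of the two dictionaries and to the differences of partial sums. If (ii) failed, there would be $f_m\in\operatorname{span}G$ with $w_{m,k}=1$ and $\|f_m\|_{\mathcal L^p(X)}\to0$, contrary to Theorem 3.1. □

The argument also covers rotated units, at the price of a logarithm. Let $g_j(x)=e^{-\|A_j(x-c_j)\|^2}$ be distinct, with invertible matrices $A_j$, and put $\sigma_j:=1/\|A_j\|$. The conclusion of Theorem 3.1 then holds whenever

$$\sum_j\sigma_j\ln(2+1/\sigma_j)<\infty.$$

Indeed, the proof only needs the numbers $\rho_j=1/\|A_jv\|$ to be summable for all $v$ in a set of positive measure. There are unit vectors $n_j$ with $\|A_jv\|\ge|v\cdot n_j|/\sigma_j$. So the integral of $\min(1,\rho_j)$ over the ball $\|v\|\le1$ is at most $C_d\,\sigma_j\ln(2+1/\sigma_j)$, and $\sum\rho_j<\infty$ for almost every $v$ in this ball.

## 4. Universal approximation with prescribed widths

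In this section, we show that no weaker condition on the smallest widths can replace finiteness of the total width. The construction uses successive corrections at finer and finer scales. Related expansions in Poisson kernels were studied by Bonsall and Walsh (1989) and Hayman and Lyons (1990).

**Theorem 4.1.** *Let $d$ be a positive integer and $\sigma_1,\sigma_2,\dots$ positive numbers with $\sum\sigma_j=\infty$. Then there is a dictionary $\{g_j\}$ on $\mathbb R^d$ with $\sigma(g_j)=\sigma_j$ such that*

(i) *for every $J$ and every compact $K\subset\mathbb R^d$, $\operatorname{span}\{g_j:j>J\}$ is dense in $(\mathcal C(K),\|\cdot\|_{\sup})$;*

(ii) *if $\sigma_j\to0$, then every $g_k$ is the sum of a series $\sum_{j>k}w_jg_j$ converging absolutely and uniformly on $\mathbb R^d$.*

We first arrange units of given widths so that their sum is bounded above and below on a long interval.

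**Lemma 4.1.** *Let $\sigma_1\ge\dots\ge\sigma_n>0$ and $c_1\in\mathbb R$. There are points $c_2,\dots,c_{n+1}$ with $c_{j+1}-c_j\ge\sigma_j\sqrt{\ln2}$ such that the sum $\Lambda$ of the functions $\gamma_j(x):=e^{-(x-c_j)^2/\sigma_j^2}$, $1\le j\le n$, satisfies $\Lambda\ge1/2$ on $[c_1,c_{n+1}]$ and $\Lambda\le4$ on $\mathbb R$.*

**Proof.** Suppose that $c_1<\dots<c_j$ have been chosen. On $[c_j,\infty)$, the sum $\gamma_1+\dots+\gamma_j$ decreases strictly from a value at least $1$ to $0$. Let $c_{j+1}$ be the point where it equals $1/2$. Then $\gamma_j(c_{j+1})\le1/2$, which gives the required spacing.

By construction, $\gamma_1+\dots+\gamma_j$ lies between $1/2$ and $3/2$ on $[c_j,c_{j+1}]$. For $x\le c_{j+1}$ and $0\le i<n-j$, monotonicity of the widths gives

$$c_{j+1+i}-x\ge i\,\sigma_{j+1+i}\sqrt{\ln2}.$$

So the units after the $j$-th contribute at most $\sum_{i\ge0}2^{-i^2}<2$ at $x$. This proves both bounds on $[c_1,c_{n+1}]$. With $j=0$, it also proves the upper bound for $x\le c_1$. For $x\ge c_{n+1}$ we have $\Lambda(x)\le1/2$. □

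**Proof of Theorem 4.1.** First let $\sigma_j\to0$. Choose finite sets of indices $B_1,B_2,\dots$ with $\max B_m<\min B_{m+1}$ such that

$$\sigma_j\le m^{-2}\quad(j\in B_m),\qquad 4m\le\sum_{j\in B_m}\sigma_j\le4m+1.$$

Order each $B_m$ by decreasing width and apply Lemma 4.1, starting at a point of $[-m-1,-m]$. Moving the starting point translates all centers of the block, so we can keep all centers distinct. Indices outside the blocks receive further distinct centers. We obtain functions $\gamma_j$ whose sums $\Lambda_m:=\sum_{j\in B_m}\gamma_j$ satisfy $\Lambda_m\le4$ on $\mathbb R$. Since $4m\sqrt{\ln2}\ge2m+1$, they also satisfy $\Lambda_m\ge1/2$ on $[-m,m]$.

Let $\psi$ belong to the space $\mathcal C_0(\mathbb R)$ of continuous functions vanishing at infinity, and let $\omega$ be its modulus of continuity. Put

$$T_m\psi:=\frac14\sum_{j\in B_m}\psi(c_j)\gamma_j.$$

If $|x-c_j|>\delta$, then $\gamma_j(x)\le\sigma_j^2/\delta^2$. Hence for every $\delta>0$,

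$$\big\|T_m\psi-\tfrac14\Lambda_m\psi\big\|_{\sup}\le\omega(\delta)+\|\psi\|_{\sup}\,\frac{4m+1}{2m^2\delta^2}.$$

Moreover, $|\psi-\frac14\Lambda_m\psi|$ is at most $\frac78\|\psi\|_{\sup}$ on $[-m,m]$ and at most $|\psi|$ elsewhere. So for all sufficiently large $m$,

$$\|\psi-T_m\psi\|_{\sup}\le\tfrac9{10}\|\psi\|_{\sup}.\tag{6}$$

Let $M$ be any infinite set of positive integers. Put $\psi_0:=\psi$ and $\psi_{r+1}:=\psi_r-T_{m_r}\psi_r$, choosing $m_0<m_1<\cdots$ in $M$ so that (6) holds at each step. At every point, the absolute values of the terms of $T_{m_r}\psi_r$ add up to at most $\|\psi_r\|_{\sup}\le(9/10)^r\|\psi\|_{\sup}$. Thus $\psi$ is the sum of an absolutely and uniformly convergent series in the functions $\gamma_j$, $j\in\bigcup_{m\in M}B_m$.

Now write $x=(x_1,x')$ and put $\alpha:=1/\max_j\sigma_j$. Take a sequence $(y_m)$ in which every point of $\mathbb Q^{d-1}$ occurs infinitely often. For $j\in B_m$, define

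$$g_j(x):=\gamma_j(x_1)\,e^{-\alpha^2\|x'-y_m\|^2}.$$

For indices outside the blocks, replace $y_m$ by $0$. For $d=1$, omit the second factor. Then $\sigma(g_j)=\sigma_j$.

For any $J$, any $y\in\mathbb Q^{d-1}$ and any $\psi\in\mathcal C_0(\mathbb R)$, use the set $M=\{m:y_m=y,\ \min B_m>J\}$. It shows that $\psi(x_1)e^{-\alpha^2\|x'-y\|^2}$ is the sum of an absolutely and uniformly convergent series in the units $g_j$, $j>J$. Every $g_k$ has this form, which proves (ii).

The span of these functions is $e^{-\alpha^2\|x'\|^2}$ times the algebra spanned by the functions $\psi(x_1)e^{2\alpha^2y\cdot x'}$. This algebra separates points and has no common zero, so (i) follows from the Stone–Weierstrass theorem.

It remains to prove (i) when $\sigma_j\not\to0$. Along a subsequence, $1/\sigma_j\to\alpha$ for some $\alpha\in[0,\infty)$. Take spherical units of widths $\sigma_j$ with distinct centers $c_j$, chosen so that the vectors $\beta_j:=2c_j/\sigma_j^2$ of this subsequence are dense in $\mathbb R^d$. The unit $g_j$ is a positive multiple of $\exp(-\|x\|^2/\sigma_j^2+\beta_j\cdot x)$. So the closure of $\operatorname{span}\{g_j:j>J\}$ in $\mathcal C(K)$ contains $\exp(-\alpha^2\|x\|^2+\beta\cdot x)$ for every $\beta\in\mathbb R^d$, and the Stone–Weierstrass theorem applies again. □

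Together, Theorems 3.1 and 4.1 give a characterization.

**Corollary 4.2.** *Let $X\subset\mathbb R^d$ be compact with $\lambda(X)>0$, and let $\sigma_1,\sigma_2,\dots$ be positive numbers. The following are equivalent:*

(i) *$\sum\sigma_j<\infty$;*

(ii) *every dictionary with $\sigma(g_j)=\sigma_j$ satisfies the conclusion of Theorem 3.1 on $X$;*

(iii) *no dictionary with $\sigma(g_j)=\sigma_j$ has a dense span in $\mathcal C(X)$.*

**Proof.** Theorem 3.1 shows that (i) implies (ii). Applied to the dictionary enlarged by one new unit, it shows that this unit is not in the closure of the original span. So (i) implies (iii). If (i) fails, the dictionary from Theorem 4.1 violates (iii). It also violates (ii), because $g_1$ is a uniform limit on $X$ of combinations of the other units. □

## 5. Level sets and limits of input–output functions

In this section, we give an explicit estimate in terms of total width and use it to describe limits of input–output functions. The estimate says that a network can stay close to a nonzero value only on a set whose size is controlled by its total width, however large its output weights are.

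**Theorem 5.1.** *Let $G$ be a finite dictionary on $\mathbb R^d$, $f\in\operatorname{span}G$, $y\ne0$ and $0<\theta<1$. Put $E:=\{x\in\mathbb R^d:|f(x)-y|\le\theta|y|\}$. Then*

(i) *for $d=1$,*

$$\lambda(E)\le\frac{4\,W(G)}{\sqrt\pi\,(1-\theta)};$$

(ii) *for any $d$ and any cube $Q$ with edges of length $\ell$ parallel to the axes,*

$$\lambda(E\cap Q)\le\frac{4\,d\,\ell^{d-1}\,W(G)}{\sqrt\pi\,(1-\theta)}.$$

**Proof.** (i) The set $E$ is compact, because $f$ vanishes at infinity. We may assume that $\lambda(E)>0$. Let $G$ have $n$ units with centers $c_j$ and widths $\sigma_j$. Theorem 3.2 gives $h$ with $|h|=\mathbf 1_E$ and $S(h)\le2n$, whose heat extension $H$ has multiple zeros at all points $(c_j,\sigma_j^2)$.

Apply Lemma 3.2 with $r=0$ and $T=\max_j\sigma_j^2$. By (3), $H(\cdot,T)$ does not change sign. So by (4),

$$\Big|\int h\Big|=\Big|\int H(x,T)\,dx\Big|=\|H(\cdot,T)\|_1\ge\lambda(E)-\frac{4}{\sqrt\pi}W(G).$$

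On the other hand, $\int hf=0$ by (2), and hence

$$\Big|\int h\Big|=\Big|\int_Eh\,(1-f/y)\Big|\le\theta\,\lambda(E).$$

Comparing the two bounds gives (i).

(ii) Let $v=(1,\dots,1)$. Every point of $Q$ has the form $x_0+tv$, where $x_0$ lies in one of the $d$ faces on which a coordinate is minimal. For each face, the map $(x_0,t)\mapsto x_0+tv$ preserves measure. As a function of $t$, each unit $g$ is a multiple of a one-dimensional unit of width at most $\sigma(g)$. Apply (i) on each line and integrate over the $d$ faces. □

The linear dependence on $W(G)$ in (i) is optimal. For $y=1$ and $\theta=1/2$, take all output weights equal to $3/2$ and move the centers far apart. Then $\lambda(E)$ tends to $2\sqrt{\ln3}\,W(G)>2W(G)$, while the upper bound is less than $4.6\,W(G)$.

Infinite networks of finite total width can compute very irregular functions. For example, let $(c_j)$ enumerate the rationals. The series $\sum_je^{-4^j(x-c_j)^2}$ converges in $\mathcal L^1(\mathbb R)$ and almost everywhere, and its sum is essentially unbounded on every interval. The next theorem shows that such functions nevertheless obey an identity theorem, as analytic functions do.

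**Theorem 5.2.** *Let $W(G)<\infty$ and let $X\subseteq\mathbb R^d$ be measurable with $\lambda(X)>0$. Suppose that $f_m=\sum_jw_{m,j}g_j\in\operatorname{span}G$ converge in measure on $X$ to a measurable function $F:X\to\mathbb R$. Then the limits $w_j:=\lim_mw_{m,j}$ exist, and the following are equivalent:*

(i) *$F=0$ almost everywhere on $X$;*

(ii) *$F=0$ on a subset of $X$ of positive measure;*

(iii) *$w_j=0$ for all $j$.*

**Proof.** Whenever $m_i,m_i'\to\infty$, the differences $f_{m_i}-f_{m_i'}$ tend to zero in measure on $X$. By Theorem 3.1, each sequence $(w_{m,j})_m$ is therefore Cauchy.

Clearly (i) implies (ii). Theorem 3.1, applied on the subset, shows that (ii) implies (iii).

Assume that (iii) holds and (i) fails. Then there are a cube $Q$, with edges of length $\ell$ parallel to the axes, and a number $y\ne0$ such that

$$A:=\{x\in X\cap Q:|F(x)-y|\le|y|/4\}$$

has positive measure. Fix $J$. By (iii), the functions $\sum_{j>J}w_{m,j}g_j$ also converge to $F$ in measure on $X$. For large $m$, such a function is within $|y|/2$ of $y$ on a subset of $A$ of measure at least $\lambda(A)/2$. Theorem 5.1(ii) gives

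$$\frac{\lambda(A)}2\le\frac{8\,d\,\ell^{d-1}}{\sqrt\pi}\sum_{j>J}\sigma(g_j).$$

Letting $J\to\infty$ yields $\lambda(A)=0$, a contradiction. □

Applied to differences, Theorem 5.2 shows that every function approximable on $X$ from a dictionary of finite total width has a unique sequence of limiting output weights. These weights determine the function almost everywhere, and so do its values on any subset of $X$ of positive measure.

## 6. Conclusion

We have shown that total width separates two kinds of behavior of Gaussian dictionaries. When it is finite, output weights are determined, and depend continuously, on the values of the input–output function on any set of positive measure. This holds for arbitrary centers and any number of units. When it is infinite, the same smallest widths can be realized by a universal approximator in which every unit is redundant.

Three questions remain open. First, the constants in Corollary 3.4(ii) come from a compactness argument, and we have no explicit estimates of them. Second, we do not know whether the logarithm in the condition for rotated units is needed. Third, for $d\ge2$ and $\sigma_j\to0$, the dictionaries in Theorem 4.1 are elliptic, so the exact condition for spherical units alone is not settled. For these, $\sum\sigma_j<\infty$ is sufficient by Theorem 3.1, while concentric units with distinct widths $\sigma_j\to0$ and $\sum\sigma_j^2=\infty$ violate its conclusion by Müntz's theorem.
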